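# Beyond Robust Gradients: A Square-Root Law for Performative Prediction with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

When data respond to the deployed model, an error caused by outliers is fed back into the next round of data. If the feedback has strength $\rho=1-\tau<1$, robust gradient methods pay a factor $1/\tau$ in their distance to the performatively stable point. We show that this factor is not inherent. For an $\alpha$-strongly convex loss, gradient variance $\sigma^2$ and corruption level $\epsilon$, the minimax error is
$$\Theta\Big(\frac{\sigma}{\alpha}\sqrt{\frac{\epsilon}{\tau(\tau+\epsilon)}}\Big),$$
so strong feedback costs only $1/\sqrt\tau$. Our algorithm runs in polynomial time, has dimension-free sample complexity, and needs no parametric model of the response. It tolerates an adversary who knows everything except the learner's current random choice, whereas every deterministic learner pays the full factor $1/\tau$ against that adversary. The algorithm pushes the model along observed gradient residuals. Either the population follows, which allows the corruptions to be subtracted, or the model is already near the stable point. With higher moments, we prove that the same square-root law is optimal, up to a logarithm, among learners with polynomially many deployments.

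## 1 INTRODUCTION

A deployed predictor often changes the data on which it is later retrained. Consider a platform that publishes price estimates for houses. Sellers set their prices close to the estimates, and those prices become the next training set. Some listings are also fake. If they bias one estimate, honest sellers copy the bias, and it returns as clean data that no outlier filter will reject.

Performative prediction [Perdomo et al., 2020] measures the strength of such feedback by a number $\rho$. A unique stable model exists when the margin $\tau=1-\rho$ is positive. Shan et al. [2023] added an $\epsilon$-fraction of corruptions and asked how the two effects are entangled. Their method runs gradient descent with a robust gradient estimate in every round. With the best possible estimator, this approach has error of order
$$\frac{\sigma\sqrt\epsilon}{\alpha}\cdot\frac1\tau .$$
The first factor is the unavoidable error without feedback. The second is the amplification of a persistent bias by the loop. Each is tight on its own, so their product appears to be the answer.

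In this paper we show that the product is wrong when the feedback is strong, and we find the correct law.

- **The optimal amplification factor is $1/\sqrt{\tau(\tau+\epsilon)}$.** We attain it efficiently in every dimension (Theorem 4) and prove a matching lower bound under bounded variance (Corollary 6).
- **Randomization is necessary.** The upper bound allows corruptions that adapt to the entire past. Against them, deterministic learners suffer the factor $1/\tau$ with any amount of data (Theorem 5).
- **Lighter tails do not change the law.** With $p>2$ moments, the data identify the stable point more precisely. In high dimension, however, polynomially many deployments cannot improve on our bound by more than a logarithmic factor (Theorem 5).

The main idea is that a loop can amplify a bias greatly only if the population follows the model over a long distance. Two deployments then produce nearly disjoint clean populations, while the corruptions are the same under both and can be subtracted. The technical difficulty is to find two such deployments, since the population may respond only inside a narrow cone. We show that corruptions cannot hold the learner away from the stable point without revealing the direction of that cone. A random procedure resembling power iteration then extracts the direction.

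Section 2 discusses related work and Section 3 formulates the problem. Section 4 presents the results, Section 5 discusses them, and Section 6 concludes. All proofs are in the appendices.

## 2 RELATED WORK

**Performative prediction.** Perdomo et al. [2020], Mendler-Dünner et al. [2020] and Drusvyatskiy and Xiao [2023] prove convergence to the stable point from clean data when $\rho<1$. Anagnostides et al. [2026] and Farina and Perdomo [2026] study what happens beyond this threshold. Taori and Hashimoto [2023] bound the amplification of bias in data feedback loops. Lee and Zrnic [2026] mix the response with an exogenous distribution and observe that this makes retraining more contractive. Their target is the stable point of the mixture, and ours is that of the clean population.

**Learning with corruptions.** The closest work is Shan et al. [2023], which builds on robust gradient descent [Prasad et al., 2020]. Pollatos et al. [2025] obtain an error of order $\sqrt\epsilon$ in performative reinforcement learning and give lower bounds for inexact gradient oracles. Zheng et al. [2024] filter gradients in federated performative learning. These methods clean each batch separately. We improve on that approach by combining data from different deployments. Oblivious and adaptive corruptions have been compared for static problems [Canonne et al., 2023; Blanc and Valiant, 2024]. Our separation concerns knowledge of the deployment and persists with unlimited samples.

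Several ingredients are borrowed. The timing of our adversary is that of Lykouris et al. [2018]. Randomizing an action to cancel an action-independent term is used in semiparametric bandits [Krishnamurthy et al., 2018], and subtracting mixtures with shared components is used in decontamination [Blanchard and Scott, 2014]. Our estimator uses majority-ball selection [Nemirovski and Yudin, 1983] and centered clipping [Karimireddy et al., 2021]. The lower bounds combine indistinguishable contaminated laws [Chen et al., 2018] with the hidden-direction method of oracle complexity.

## 3 PROBLEM FORMULATION

**Environment model.** Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. A map $\mathcal D$ assigns to each model a distribution on a Polish metric space $\mathcal Z$. Round $i$ proceeds as follows.

1. An adversary, who knows $\mathcal D$, the algorithm and all earlier rounds, chooses a distribution $\mathcal Q_i$.
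2. The learner, possibly using fresh randomness, deploys a model $X_i\in\mathcal X$.
3. The learner observes $z_i\sim(1-\epsilon_0)\mathcal D(X_i)+\epsilon_0\mathcal Q_i$.

The level $\epsilon_0$ is unknown and is at most a known $\epsilon\in(0,2/5]$. We call the corruption *fixed* if $\mathcal Q_i\equiv\mathcal Q$. This special case is the model of Shan et al. [2023].

**Algorithmic measure.** For a loss $\ell(z;x)$, write $f_y(x)=\mathbb E_{z\sim\mathcal D(y)}\ell(z;x)$ and $G(x)=\mathbb E_{z\sim\mathcal D(x)}\nabla\ell(z;x)$. Gradients are taken in the model.

**Definition 1** (Stable point). A point $\bar x$ is *performatively stable* if it minimizes $f_{\bar x}$ over $\mathcal X$.

The error of an output $\hat x$ is $\|\hat x-\bar x\|$. We make four assumptions.

**Assumption 1** (Smoothness). Each $\ell(z;\cdot)$ is $L$-smooth on $\mathbb R^d$, and each $\nabla\ell(\cdot;x)$ is $\beta$-Lipschitz.

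**Assumption 2** (Strong convexity). Each $\ell(z;\cdot)$ is $\alpha$-strongly convex on $\mathbb R^d$.

**Assumption 3** (Lipschitz response). For all $x,y\in\mathcal X$, $W_1(\mathcal D(x),\mathcal D(y))\le\gamma\|x-y\|$, and $\rho=\beta\gamma/\alpha<1$.

**Assumption 4** (Moments). For some $p\ge2$ and all $x\in\mathcal X$, $\mathbb E_{z\sim\mathcal D(x)}\|\nabla\ell(z;x)-G(x)\|^p\le\sigma^p$.

**Remark 1.** For $p=2$ these are Assumptions 1–4 of Shan et al. [2023]. We do not need their additional kurtosis bound. When it holds with constant $C_4$, our Assumption 4 holds for $p=4$ with $C_4^{1/4}\sigma$ in place of $\sigma$.

The learner knows these constants, a point $x_0\in\mathcal X$, and a bound $\Delta\ge\|x_0-\bar x\|$. Throughout,
$$\tau=1-\rho,\qquad \epsilon_*=\min\{\epsilon,\tau\},\qquad \mathcal E=\frac{\sigma\epsilon^{1-1/p}}{\alpha}\cdot\frac1{\sqrt{\tau(\tau+\epsilon)}} .$$
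The symbols $C$ and $c_0$ denote positive absolute constants.

## 4 ALGORITHM AND CONVERGENCE GUARANTEES

We first explain why the factor $1/\tau$ is too large. We then give the estimator, the overall algorithm and the lower bounds.

### 4.1 Challenge and Identifiability

Suppose two environments with fixed corruptions look the same. The mass that one calls clean and the other calls corrupt cannot move with the model. The moment bound then keeps the rest of the population near that mass, which limits how far apart the stable points can be.

**Lemma 1** (Identifiability). *Let $\mathcal D,\mathcal D'$ satisfy Assumptions 1–3. Suppose both satisfy the directional bound $\mathbb E|\langle\nabla\ell(z;x)-\mathbb E\nabla\ell(z;x),v\rangle|^p\le\sigma^p$ at every $x$ and unit $v$. If*
$$(1-\epsilon)\mathcal D(x)+\epsilon\mathcal Q=(1-\epsilon)\mathcal D'(x)+\epsilon\mathcal Q'\quad\text{for all }x,$$
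*then their stable points are within $10\sigma\epsilon_*^{1-1/p}/(\alpha\tau)$ of each other.*

Lemma 1 uses the exact observed law at every model, so it does not provide an algorithm. The obstacle is real. Theorem 5(d) shows that, under the directional bound alone, polynomially many deployments cannot improve the factor $1/\tau$ at all. An efficient method must use Assumption 4 to decide where to deploy.

### 4.2 Robust Gradient Estimator

**Definition 2** (Splitter). A *$\kappa$-splitter* is a triple $(a,b,H)$, with $a,b\in\mathcal X$ and measurable $H\subseteq\mathcal Z$, such that $\mathcal D(a)(H)+\mathcal D(b)(H^c)\le\kappa$.

The observations in $H$ under $a$, together with those outside $H$ under $b$, contain one full copy of the corruption and at most $\kappa$ clean mass. Subtracting them lowers the effective corruption level to $\kappa$ at every model.

The algorithm maintains a state $(\kappa,S)$. The state is *valid* if $\kappa=5\epsilon/3$ and $S$ is empty, or if $\epsilon_*/2\le\kappa\le1/3$ and $S$ is a $\kappa$-splitter. Put
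$$\Lambda=13\sigma\kappa^{-1/p},\qquad \operatorname{clip}(y)=y\,\Lambda/\max\{\Lambda,\|y\|\}.$$
A ratio with zero denominator is read as zero.

> **Algorithm 1: SplitEstimator**
>
> **Input:** model $x$, state $(\kappa,S)$, sample size $n$.
>
> 1. Deploy $x$ for $n$ rounds and compute the gradients at $x$. Let the *center* $c$ be one of them that is within $8\sigma$ of more than half of them. If none exists, choose any.
> 2. For $i=1,\dots,n$, obtain a new observation $z_i$ and a weight $\omega_i$:
>    - If $S$ is empty, deploy $x$ and set $\omega_i=1$.
>    - If $S=(a,b,H)$, deploy $x$, $a$ or $b$ with probability $1/3$ each. Set $\omega_i$ to $3$, $-3\cdot\mathbf 1\{z_i\in H\}$ or $-3\cdot\mathbf 1\{z_i\notin H\}$, respectively.
> 3. Let $y_i=\nabla\ell(z_i;x)-c$.
>
> **Return** $c$, the *residual directions* $v_i=y_i/\|y_i\|$, and $\tilde g=c+\sum_i\omega_i\operatorname{clip}(y_i)\big/\sum_i\omega_i$.

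**Lemma 2** (Estimation error). *Suppose the state is valid, $\delta'\le1/2$ and $n\ge C\epsilon_*^{-2}\log(1/\delta')$. Let a unit vector $u$ and a number $\theta>0$ be determined before the call. With conditional probability at least $1-\delta'$, the center and the error $e=\tilde g-G(x)$ satisfy*

*(i) $\|c-G(x)\|\le12\sigma$;*

*(ii) $\|e\|\le5\kappa\Lambda$;*

*(iii) $\langle e,u\rangle\le4\kappa\Lambda\theta+7\Lambda\sqrt{\kappa\hat\psi}+2\Lambda\sqrt{\kappa\tau}$, where $\hat\psi=\frac1n\sum_i\langle v_i,u\rangle^2\,\mathbf 1\{|\langle v_i,u\rangle|>\theta\}$.*

Part (iii) says that the estimate can be badly biased along $u$ only if some observed residuals are correlated with $u$.

Splitters come from a test on the centers. Let $a\ne b$ have centers $c_a,c_b$, and put $v=(b-a)/\|b-a\|$. Call the pair a *witness* if
$$\langle c_b-c_a,v\rangle\le\alpha\|b-a\|-4\Lambda .$$
For such a pair, the gradient has grown less than strong convexity would force for an unchanged population.

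**Lemma 3** (A witness halves the level). *If $(a,b)$ is a witness and both centers satisfy (i), then $(a,b,H)$ is a $(\kappa/2)$-splitter, where $H=\{z:\langle\nabla\ell(z;a)-c_a,v\rangle\le-2\Lambda\}$.*

### 4.3 Overall Algorithm

For a confidence parameter $\delta\in(0,1)$, set
$$\eta=\frac{\alpha}{4L^2},\qquad m=\Big\lceil\frac1{\eta\alpha\tau}\Big\rceil,\qquad M=\frac{\alpha\Delta}{\sigma\epsilon}+\frac{14}\tau,\qquad B=\lceil2m\log M\rceil,$$
$$J=\Big\lceil\log_2\frac{16}\tau\Big\rceil,\qquad K=\Big\lceil\frac4\tau\log\frac{2J}\delta\Big\rceil,\qquad T_0=J(B+KJm).$$
Take $n$ from Lemma 2 with $\delta'=\delta/(2T_0)$. A *step with kick $w$* calls Algorithm 1 at $x_t$ and sets
$$x_{t+1}=\Pi\big(x_t-\eta\tilde g_t+24\eta\Lambda w\big).$$

> **Algorithm 2: ProbeGD**
>
> Start with $\kappa=5\epsilon/3$ and $S$ empty. Each *phase* runs as follows.
>
> 1. From $x_0$, take $B$ steps with kick $0$. If $\kappa\le\tau$, **return** $x_B$.
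> 2. Continue the trajectory for $K$ *chains*. In each chain, set $w=0$ and repeat $J$ times:
>    - Take a *block* of $m$ steps with kick $w$.
>    - Replace $w$ by a uniformly chosen one of the block's $mn$ residual directions, multiplied by a uniform random sign.
> 3. **Return** $x_B$.
>
> **Interruption.** If $\kappa>\tau$, then after each call test the current point against all earlier points of the phase. On finding a witness, replace $S$ by the triple of Lemma 3, halve $\kappa$, and start a new phase.

The analysis rests on a dichotomy. Without a witness, the trajectory stays in a small ball around $x_B$. If $\bar x$ is far away in direction $u$, the estimation errors must then cancel both the drift toward $\bar x$ and any kick along $u$. By Lemma 2(iii), the next kick is then more strongly correlated with $u$ on average. Correlations cannot grow forever, so a witness must appear.

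**Theorem 4** (Upper bound). *Under Assumptions 1–4, against every adversary of Section 3, Algorithm 2 returns $\hat x$ such that, with probability at least $1-\delta$,*
$$\|\hat x-\bar x\|\le C\,\frac{\sigma\epsilon^{1-1/p}}{\alpha\sqrt{\tau(\tau+\epsilon)}} .$$
*It uses at most $N=2nT_0=\widetilde O\big((L/\alpha)^2\tau^{-2}\epsilon_*^{-2}\big)$ observations, $O(N)$ gradient evaluations and projections, and $O(N^2d)$ further operations.*

Here $\widetilde O$ hides logarithms of $M$, $L/\alpha$, $1/\epsilon$ and $1/\delta$. It hides no dependence on $d$. For fixed corruption, each call can be grouped into four batches without changing its law, so $\widetilde O((L/\alpha)^2\tau^{-2})$ deployments suffice.

### 4.4 Lower Bounds

**Theorem 5** (Lower bounds). *Fix any admissible $\alpha,\sigma,p,\epsilon,\tau$ and an integer $T\ge2$. Take $\ell(z;x)=\frac\alpha2\|x-z\|^2$ on $\mathcal X=\mathcal Z=\mathbb R^d$, with $x_0=0$ and $\Delta=\sigma/(\alpha\tau)$. In each setting below, every learner has at least the stated error with probability at least $1/2$ in some environment, even with unlimited samples per deployment.*

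*(a) For fixed corruption and $d=1$, the error is $c_0\sigma\epsilon_*^{1-1/p}/(\alpha\tau)$.*

*(b) For fixed corruption, at most $T$ deployments and some $d=O((1+\epsilon/\tau)\log T)$, it is $c_0\mathcal E/\sqrt{\log T}$.*

*(c) For $d=1$, if the learner is deterministic or the adversary also sees the current deployment, it is $c_0\sigma\epsilon^{1-1/p}/(\alpha\tau)$.*

*(d) Replace Assumption 4 by $\operatorname{Cov}_{\mathcal D(x)}(\nabla\ell(z;x))\preceq\sigma^2I$. For fixed corruption, at most $T$ deployments and some $d=O((1+\epsilon/\tau)^2\log T)$, it is $c_0\sigma\sqrt\epsilon/(\alpha\tau)$.*

**Corollary 6** (Minimax error). *Let $p=2$ and $\Delta\ge\sigma/(\alpha\tau)$. The smallest error that can be guaranteed with probability $2/3$, over all problems satisfying Assumptions 1–4, is*
$$\Theta\Big(\frac\sigma\alpha\sqrt{\frac{\epsilon}{\tau(\tau+\epsilon)}}\Big)=\Theta\Big(\frac{\sigma\sqrt{\min\{\epsilon,1-\rho\}}}{\alpha(1-\rho)}\Big).$$
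*This holds both for fixed corruption and for the adversary of Section 3.*

## 5 DISCUSSIONS

**How the two effects interact.** By Corollary 6, the effective corruption level is $\min\{\epsilon,1-\rho\}$. Once $\epsilon$ exceeds the margin, raising it as far as $2/5$ changes the optimal error by only a constant factor.

**Comparison to robust gradient descent.** Theorem 3 of Shan et al. [2023] displays a limiting squared error of order $\sigma^2/(\alpha\tau)$. Its proof first rescales the loss so that $\alpha\tau\ge1$, which also rescales $\sigma$. In scale-free form, the distance it guarantees is of order $\sigma/(\alpha\tau)$.

A sharper analysis would not remove this dependence on $\tau$. Appendix E gives a fixed corruption that traps gradient descent, in the large-sample limit, at distance $\Omega(\sigma\epsilon^{1-1/p}/(\alpha\tau))$. The example applies to every estimator that returns the center of a symmetric law.

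**Dependency on the moments.** For $\tau\le\epsilon$, our results give the following errors, in units of $\sigma/\alpha$.

| Setting | Optimal error |
|---|---|
| Adversary knows the current deployment | $\epsilon^{1-1/p}\,\tau^{-1}$ |
| Adversary does not know it; polynomially many deployments | $\epsilon^{1/2-1/p}\,\tau^{-1/2}$, up to a logarithm if $p>2$ |
| Fixed corruption of known level; observed law known at every model | $\tau^{-1/p}$ |

The first row is attained by the unkicked iteration with $S$ empty, which uses no randomness. For $p>2$ the last two rows differ polynomially, and Theorem 5(b) shows that closing that gap takes superpolynomially many deployments.

**Unknown corruption level.** Lepski's standard device removes the need for a tight bound $\epsilon$. Run Algorithm 2 with $\epsilon=(2/5)2^{-j}$ for $j=0,\dots,k$, each with confidence parameter $\delta/(k+1)$. Surround each output by the ball that Theorem 4 promises. Return the output of the largest $j$ for which balls $0,\dots,j$ intersect pairwise. The error is at most three times the radius of the last run with $\epsilon\ge\epsilon_0$. On clean data it therefore tends to zero as $k$ grows.

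## 6 CONCLUSION

We determined how much performative feedback must amplify corruptions. Under bounded variance the factor is $1/\sqrt{\tau(\tau+\epsilon)}$, and an efficient randomized learner attains it by using the population's response to expose the outliers.

Two quantitative questions remain. We have not optimized the polynomial sample complexity, and for $p>2$ a factor $\sqrt{\log T}$ separates our bounds. It would also be useful to extend the law to populations that respond with a delay.

## A Useful Lemmas

The first lemma collects standard facts. Write $F(x)=x-\eta G(x)$, and note that $\eta\le1/L$ and $\eta\alpha\le1/4$.

**Lemma 7.** *Under Assumptions 1–3, $G$ is $2L$-Lipschitz and satisfies $\langle G(x)-G(y),x-y\rangle\ge\alpha\tau\|x-y\|^2$. The map $F$ is $(1-\eta\alpha\tau)$-Lipschitz. The stable point exists, is unique, and satisfies $\bar x=\Pi F(\bar x)$.*

*Proof.* Kantorovich duality, applied in each direction, gives $\|\nabla f_x(y)-\nabla f_y(y)\|\le\rho\alpha\|x-y\|$. Decompose
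$$G(x)-G(y)=[\nabla f_x(x)-\nabla f_x(y)]+[\nabla f_x(y)-\nabla f_y(y)].$$
The function $f_x$ is $L$-smooth and $\alpha$-strongly convex, so its gradient step is $(1-\eta\alpha)$-Lipschitz. The three bounds follow. By first-order optimality, the stable points are exactly the fixed points of the contraction $\Pi F$. ∎

**Lemma 8** (Pinelis [1994, Theorem 3.5]). *Let $V_1,\dots,V_n$ be martingale differences in a Euclidean space with $\|V_i\|\le b$. Then $\Pr(\|\frac1n\sum_iV_i\|\ge t)\le2\exp(-nt^2/(2b^2))$.*

## B Proof of Lemma 1

The signed measure $\mathcal D(x)-\mathcal D'(x)=\frac\epsilon{1-\epsilon}(\mathcal Q'-\mathcal Q)$ does not depend on $x$. Write it as $\kappa(\mu-\mu')$, where $\mu,\mu'$ are mutually singular probability measures and $\kappa\le5\epsilon/3\le2/3$. We may assume $\kappa>0$. There are probability measures $\lambda_x$ with
$$\mathcal D(x)=(1-\kappa)\lambda_x+\kappa\mu,\qquad \mathcal D'(x)=(1-\kappa)\lambda_x+\kappa\mu' .$$

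Write $\bar x'-\bar x=Rv$ with $R\ge0$ and $\|v\|=1$, and let $g_x(z)=\langle\nabla\ell(z;x),v\rangle$. Since $\kappa\mu\le\mathcal D(x)$, Jensen's inequality gives
$$|\mathbb E_\mu g_x-\langle G(x),v\rangle|\le\sigma\kappa^{-1/p}.\tag{1}$$
Hence $|\mathbb E_{\lambda_x}g_x-\langle G(x),v\rangle|\le\frac\kappa{1-\kappa}\sigma\kappa^{-1/p}\le3\sigma\kappa^{1-1/p}$. The same holds for the mean gradient $G'$ of $\mathcal D'$. Optimality gives $\langle G(\bar x),v\rangle\ge0\ge\langle G'(\bar x'),v\rangle$. With Lemma 7, we obtain
$$\alpha\tau R\le\langle G(\bar x')-G(\bar x),v\rangle\le6\sigma\kappa^{1-1/p}.$$
Assumption 2 and (1) also give
$$\alpha R\le\mathbb E_\mu[g_{\bar x'}-g_{\bar x}]\le6\sigma\kappa^{1-1/p}+2\sigma\kappa^{-1/p}\le6\sigma\kappa^{-1/p}.$$
Thus $R\le(6\sigma/\alpha)\kappa^{-1/p}\min\{1,\kappa/\tau\}$. This bound is largest at $\kappa=\min\{5\epsilon/3,\tau\}$, which proves the lemma. ∎

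## C Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* **The center.** In each of the first $n$ rounds, the gradient lies within $4\sigma$ of $G(x)$ with conditional probability at least $\frac35\cdot\frac{15}{16}=\frac9{16}$. By Lemma 8, more than half of the gradients do so, except with probability $\delta'/2$. Each of those is then an admissible center, and every admissible center is within $8\sigma$ of one of them. This proves (i).

Condition on these rounds, and write $\mathcal D=\mathcal D(x)$ and $y(z)=\nabla\ell(z;x)-c$. Minkowski's inequality gives
$$\mathbb E_{\mathcal D}\|y\|^p\le(13\sigma)^p=\kappa\Lambda^p,\quad\text{so}\quad \mathbb E_{\mathcal D}(\|y\|-\Lambda)_+^k\le\kappa\Lambda^k\quad(k=1,2).\tag{2}$$

**Cancellation.** Let $\mathbb E_i$ condition on everything before the learner's $i$-th choice in step 2, including $\mathcal Q_i$. With a splitter, the corruption contributes $\epsilon_0(\mathcal Q_i-\mathcal Q_i|_H-\mathcal Q_i|_{H^c})=0$ to the weighted law of $z_i$. For every bounded $f$ we therefore have
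$$\frac1n\sum_i\mathbb E_i[\omega_if(z_i)]=(1-\epsilon_0)\int f\,d(\mathcal D-\nu).\tag{3}$$
Here $\nu=\mathcal D(a)|_H+\mathcal D(b)|_{H^c}$ if there is a splitter, and $\nu=-\frac{\epsilon_0}{1-\epsilon_0}\cdot\frac1n\sum_i\mathcal Q_i$ otherwise.

Let $\nu_0=\nu(\mathcal Z)$, and let $\bar P$ be the average of the conditional laws of the $z_i$. In both cases, on every sample path,
$$|\nu|(\mathcal Z)\le\kappa,\qquad \nu_0\le1/3,\qquad \mathcal D+|\nu|\le5\bar P .\tag{4}$$

**Bias.** Replace the numerator and denominator in $\tilde g$ by their values under (3). The resulting error is
$$e^\circ=\int(\operatorname{clip}(y)-y)\,d\mathcal D+\frac{\nu_0\int\operatorname{clip}(y)\,d\mathcal D-\int\operatorname{clip}(y)\,d\nu}{1-\nu_0}.$$
Let $q(z)=|\langle y/\|y\|,u\rangle|$. Then $\langle e^\circ,u\rangle\le\int q\,d\mu$ for the measure
$$\mu=(\|y\|-\Lambda)_+\,\mathcal D+\tfrac32\Lambda(\kappa\mathcal D+|\nu|).$$
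By (2) and (4), $\mu$ has mass at most $4\kappa\Lambda$. The inequality holds for every unit vector in place of $u$, so $\|e^\circ\|\le4\kappa\Lambda$.

For $h\ge0$, Cauchy–Schwarz with (2) and (4) gives
$$\int h\,d\mu\le\big(1+\tfrac32\sqrt2\big)\sqrt{5\kappa}\,\Lambda\|h\|_{L^2(\bar P)}\le7\sqrt\kappa\,\Lambda\|h\|_{L^2(\bar P)} .$$
Since $q\le\theta+q\mathbf 1\{q>\theta\}$, it follows that
$$\langle e^\circ,u\rangle\le4\kappa\Lambda\theta+7\Lambda\sqrt{\kappa\psi},\qquad \psi=\int q^2\mathbf 1\{q>\theta\}\,d\bar P .$$

**Sampling error.** Apply Lemma 8 to the averages of $\omega_i\operatorname{clip}(y_i)/\Lambda$, of $\omega_i$, and of $q(z_i)^2\mathbf 1\{q(z_i)>\theta\}$. Their martingale differences have norm at most $6$. Except with probability $\delta'/2$, each is within $\epsilon_*/50$ of the average of its conditional means.

Under (3), the denominator is at least $2/5$ and the ratio has norm at most $2\Lambda$. Therefore
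$$\|e-e^\circ\|\le\frac{3\Lambda\epsilon_*/50}{2/5-1/50}\le\frac{\Lambda\epsilon_*}2\le\Lambda\min\{\kappa,\sqrt{\kappa\tau}\}.$$
Also $\psi\le\hat\psi+\tau/50$, so $7\sqrt{\kappa\psi}\le7\sqrt{\kappa\hat\psi}+\sqrt{\kappa\tau}$. Parts (ii) and (iii) follow. ∎

*Proof of Lemma 3.* By (2) and Markov's inequality, $\mathcal D(a)(H)\le2^{-p}\kappa\le\kappa/4$. For $z\notin H$, strong convexity and the witness condition give
$$\langle\nabla\ell(z;b)-c_b,v\rangle\ge\langle\nabla\ell(z;a)-c_a,v\rangle+\alpha\|b-a\|-\langle c_b-c_a,v\rangle>2\Lambda .$$
Hence $\mathcal D(b)(H^c)\le\kappa/4$ as well. ∎

## D Proof of Theorem 4

There are at most $J$ phases and $T_0$ calls to Algorithm 1, which gives the stated costs. Always $\epsilon_*/2\le\kappa\le2/3$.

Within a phase, put $r=80\Lambda/\alpha$ and $\Delta_t=\|x_t-\bar x\|$. Once $x_B$ is determined, define $R\ge0$, a unit vector $u$ and a threshold $\theta$ by
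$$F(\bar x)-F(x_B)=Ru,\qquad \theta=3r/R .$$
If $R=0$, take any $u$ and $\theta=1$.

A call is *accurate* if it satisfies (i) and (ii) of Lemma 2 and, when $t\ge B$, also (iii) for this $u$ and $\theta$. While all calls are accurate, Lemma 3 keeps the state valid. A union bound over the first inaccurate call shows that all calls are accurate with probability at least $1-\delta/2$.

Write $\xi_t=24\Lambda w$, where $w$ is the kick at step $t$. Then
$$x_{t+1}=\Pi\big(F(x_t)+\eta(\xi_t-e_t)\big).$$
For an accurate call, $\|e_t\|\le4\Lambda$ and $\|\xi_t-e_t\|\le28\Lambda\le r/\eta$.

Steps 1–4 concern a phase with $\kappa>\tau$. Call it *quiet until $t$* if the calls at $x_0,\dots,x_{t-1}$ are accurate and no two of these points form a witness.

**Step 1: a quiet trajectory is confined.** We claim that if the phase is quiet until $t\ge B$, then
$$\|x_t-x_B\|\le r .\tag{5}$$
Take two points $x,y$ among $x_0,\dots,x_{t-1}$, at distance $s$. They are not a witness, and their centers have error at most $12\sigma\le\Lambda$. Hence $\langle G(x)-G(y),x-y\rangle\ge\alpha s^2-6\Lambda s$. Using Lemma 7, $4\eta^2L^2=\eta\alpha$ and $\eta\alpha\le1/4$, we get
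$$\|F(x)-F(y)\|^2\le(1-\eta\alpha)s^2+12\eta\Lambda s\le\big((1-\eta\alpha/2)s+7\eta\Lambda\big)^2 .$$

Now compare the trajectory with its own time shift. Put $s_k=\|x_{t-B+k}-x_k\|$ for $0\le k\le B$. Since $\xi_k=0$ for $k<B$, the two perturbations differ by at most $32\Lambda$. Thus
$$s_{k+1}\le(1-\eta\alpha/2)s_k+39\eta\Lambda .$$
Lemma 7 gives $\Delta_j\le\Delta+28\Lambda/(\alpha\tau)$ for $j\le t$. So $s_0\le2\Delta+28\Lambda/(\alpha\tau)\le2\Lambda M/\alpha$. Because $(1-\eta\alpha/2)^B\le1/M$, we conclude that $s_B\le2\Lambda/\alpha+78\Lambda/\alpha=r$. This proves (5).

If the phase is quiet until some $t'>B$, it follows that
$$R-r\le\Delta_t\le R+2r\qquad(B\le t\le t').\tag{6}$$
The lower bound uses $R\le\Delta_B$ and (5). For $t>B$, the upper bound follows from $\Delta_t\le\|F(x_{t-1})-F(\bar x)\|+r\le R+2r$. For $t=B$, use $\Delta_{B+1}\le R+r$ and (5).

**Step 2: the errors must cancel the drift.** Assume in Steps 2–4 that
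$$R>20r\sqrt{\kappa/\tau}.\tag{7}$$
Consider a block with kick $w$ at whose end the phase is still quiet. Put $\xi=24\Lambda w$ and $h=\|\xi\|+5\kappa\Lambda$, so that $\|\xi-e_t\|\le h\le r/\eta$.

By (5), the vector $F(x_t)-F(\bar x)$ is within $r$ of $-Ru$. Projection is nonexpansive, so expanding the square gives
$$\Delta_{t+1}^2\le(1-\eta\alpha\tau)\Delta_t^2-2\eta R\langle\xi-e_t,u\rangle+3\eta hr .$$
Sum over the block and divide by $\eta m\ge1/(\alpha\tau)$. By (6), the total decrease of $\Delta_t^2$ is at most $6rR+3r^2$. Writing $\bar e$ for the average error in the block, we obtain
$$2R\langle\bar e-\xi,u\rangle\ge\alpha\tau\big[(R-r)^2-6rR-3r^2\big]-3hr\ge\tfrac12\alpha\tau R^2-3hr,$$
where the last step uses $R\ge20r$. Equivalently,
$$\langle\bar e,u\rangle\ge\langle\xi,u\rangle+\alpha\tau R/4-\theta h/2 .\tag{8}$$

**Step 3: the correlation with $u$ grows.** Define $\phi(w)=\langle w,u\rangle^2\mathbf 1\{\langle w,u\rangle>\theta\}$, which lies in $[0,1]$ for every kick. Let $\Phi$ be the conditional expectation of $\phi$ at the direction drawn after this block. Because of the random sign, $2\Phi$ is the average of $\hat\psi$ over the block. Lemma 2(iii) and Jensen's inequality give
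$$\langle\bar e,u\rangle\le4\kappa\Lambda\theta+7\Lambda\sqrt{2\kappa\Phi}+2\Lambda\sqrt{\kappa\tau}.\tag{9}$$

Suppose $w=0$ or $\phi(w)>0$. Then $\langle\xi,u\rangle-\theta\|\xi\|/2\ge12\Lambda\sqrt{\phi(w)}$. Condition (7) gives $\alpha\tau R/4\ge400\Lambda\sqrt{\kappa\tau}$. It also gives $\theta\le0.15\sqrt{\tau/\kappa}$, and hence $6.5\,\kappa\theta\le\sqrt{\kappa\tau}$. Combining (8) and (9),
$$7\sqrt{2\kappa\Phi}\ge12\sqrt{\phi(w)}+397\sqrt{\kappa\tau}.$$
Squaring and using $98\kappa\le72$ yields $\Phi\ge2\phi(w)+\tau$. If $\phi(w)=0$, the inequality $\Phi\ge2\phi(w)$ is trivial. So, after every quiet block,
$$\Phi\ge2\phi(w),\qquad\text{and}\qquad\Phi\ge\tau\ \text{ if }w=0 .\tag{10}$$

**Step 4: the phase cannot stay quiet.** Condition on the history at the start of a chain, with the phase quiet and (7) in force. Let $E_j$ be the event that the phase is still quiet after the chain's $j$-th block, and let $w_j$ be the direction then drawn. Put $A_j=\mathbb E[\phi(w_j)\mathbf 1_{E_j}]$ and $\pi=1-\Pr(E_J)$.

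The event $E_j$ is determined before $w_j$ is drawn. So (10) gives $A_1\ge\tau(1-\pi)$ and, for $j<J$,
$$A_{j+1}\ge2\,\mathbb E[\phi(w_j)\mathbf 1_{E_{j+1}}]\ge2(A_j-\pi).$$
Thus $A_{j+1}-2\pi\ge2(A_j-2\pi)$. If $\pi\le\tau/4$, then $A_1-2\pi\ge\tau/4$, and so $A_J\ge2^{J-1}\tau/4\ge2$. This contradicts $\phi\le1$. Hence $\pi>\tau/4$.

The probability that some phase with $\kappa>\tau$ satisfies (7) and stays quiet through all $K$ chains is therefore at most $J(1-\tau/4)^K\le\delta/2$.

**Step 5: the output.** With probability at least $1-\delta$, all calls are accurate and the event just bounded does not occur. Work on this event.

If the algorithm returns with $\kappa>\tau$, its last phase was quiet, so (7) fails. By (6),
$$\Delta_B\le R+2r\le22r\sqrt{\kappa/\tau}.$$
If it returns with $\kappa\le\tau$, then Lemma 7 and Lemma 2(ii) give
$$\Delta_B\le(1-\eta\alpha\tau)^B\Delta+\frac{5\kappa\Lambda}{\alpha\tau}\le\frac{\sigma\epsilon}\alpha+\frac{5\kappa\Lambda}{\alpha\tau}.$$
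In both cases,
$$\|\hat x-\bar x\|\le\frac{\sigma\epsilon}\alpha+\frac{C\sigma}{\alpha\tau}\,\kappa^{1/2-1/p}\sqrt{\min\{\kappa,\tau\}} .$$
Finally, $p\ge2$, $\kappa\le2\epsilon$ and $\min\{2\epsilon,\tau\}\le3\epsilon\tau/(\epsilon+\tau)$. Both terms are therefore $O(\mathcal E)$. ∎

## E Proofs of Theorem 5 and Corollary 6

Dividing the loss by $\alpha$ replaces $\sigma$ by $\sigma/\alpha$, so we take $\alpha=L=\beta=1$ and $\gamma=\rho$. We also take $\epsilon_0=\epsilon$. A point $x$ is stable exactly when it equals the mean of $\mathcal D(x)$. The symbols $\kappa,\Lambda,\theta,r,R$ are redefined in this appendix.

**A common construction.** Choose $0<\kappa\le\epsilon$, $\Lambda>0$, a dimension $d$, and $\theta\in(0,1]$ with $\kappa\theta^2\le\tau$. Put
$$R=\frac{\kappa\Lambda}{2\tau\sqrt{3d}},\qquad r=\theta R .$$
For a unit vector $u$, let $\mathcal K_u$ be the convex hull of the ball $\{\|x\|\le r\}$ and the point $Ru$. Let $\pi_u$ be the projection onto $\mathcal K_u$, and set
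$$h_u(x)=(\langle\pi_u(x),u\rangle-\theta r)_+\,u .$$
Let $Y_u$ be uniform on the hemisphere $\{y:\|y\|=\Lambda,\ \langle y,u\rangle>0\}$. Writing $\delta_y$ for a point mass, define
$$\mathcal D_u(x)=(1-\kappa)\,\delta_{\rho\pi_u(x)}+\kappa\operatorname{Law}\big(\rho h_u(x)+Y_u\big),$$
$$\epsilon\mathcal Q_u=(1-\epsilon)\kappa\operatorname{Law}(Y_{-u})+\big(\epsilon-(1-\epsilon)\kappa\big)\delta_0 .$$
This family has four properties.

*Sensitivity.* Both $\pi_u$ and $h_u$ are $1$-Lipschitz, so Assumption 3 holds.

*Stable point.* A coordinate of a uniform unit vector has second moment $1/d$ and fourth moment at most $3/d^2$. By Hölder's inequality, $\mathbb EY_u=bu$ with $\Lambda/\sqrt{3d}\le b\le\Lambda/\sqrt d$.

For $t\ge R$ we have $\pi_u(tu)=Ru$. So $\mathcal D_u(tu)$ has mean $\bar tu$, where $\bar t=\rho R-\rho\kappa\theta^2R+\kappa b$. Since $\kappa b\ge2\tau R$ and $\kappa\theta^2\le\tau$, we get $\bar t\ge R$. The stable point is therefore $\bar tu$. Also $\bar t\le5R$, which is at most $\Delta$ for each choice of parameters below.

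*Moments.* The components of $\pi_u-h_u$ parallel and orthogonal to $u$ each have norm at most $r$. For $z\sim\mathcal D_u(x)$, the vector $z-\rho\pi_u(x)$ is thus zero with probability $1-\kappa$, and otherwise within $2r$ of $Y_u$. Since $\mathbb EY_uY_u^\top=\Lambda^2I/d$,
$$\big(\mathbb E\|z-\mathbb Ez\|^p\big)^{1/p}\le2\kappa^{1/p}(\Lambda+2r),\qquad \operatorname{Cov}(z)\preceq\kappa\big(\Lambda/\sqrt d+2r\big)^2I .\tag{11}$$

*Hiding.* Suppose $\langle x,u\rangle\le\theta\|x\|$. Then $\pi_u(x)$ is the projection of $x$ onto the ball. This is clear if $\|x\|\le r$. Otherwise it holds because the halfspace $\{y:\langle y,x/\|x\|\rangle\le r\}$ contains $\mathcal K_u$. In both cases $h_u(x)=0$.

The clean and corrupt hemispheres then have equal weight and form a full sphere. So the observed law at $x$ equals a law $P^0_x$ that does not depend on $u$. The same formula defines $P^0_x$ for all $x$.

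**Part (a).** Take $d=1$, $\theta=1$, $\kappa=\epsilon_*$ and $\Lambda=\sigma\kappa^{-1/p}/4$. Then $r\le\Lambda/2$, so (11) gives Assumption 4. The hiding condition holds at every $x$, so $u=1$ and $u=-1$ are indistinguishable. For one of them, with probability at least $1/2$, the error is at least
$$R=\frac{\sigma\epsilon_*^{1-1/p}}{8\sqrt3\,\tau}.$$

**Parts (b) and (d).** If $\epsilon<4\tau$, both follow from (a), with $p=2$ for (d). Otherwise take $\kappa=\epsilon$, a value $\theta\le1/2$ specified below, and
$$\lambda=2\log(2T+2),\qquad d=\lceil\lambda/\theta^2\rceil .$$
Draw $u$ uniformly from the sphere. For each fixed $x$, the spherical cap bound [Ball, 1997, Lemma 2.2] gives
$$\Pr(\langle x,u\rangle>\theta\|x\|)\le e^{-d\theta^2/2}\le\frac1{2T+2}.$$

Run the learner against the laws $P^0_x$, independently of $u$. With probability at least $1/2$, all $T$ deployments and the output satisfy the hiding condition. Couple the real run to agree with this run until the first deployment that violates the condition. On the event just described, the outputs coincide and
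$$\|\hat x-\bar tu\|^2\ge\|\hat x\|^2-\bar t\|\hat x\|+\bar t^2\ge\tfrac34R^2 .$$
By averaging, some fixed $u$ gives this error with probability at least $1/2$.

For (b), take $\theta=\sqrt{\tau/\epsilon}$ and $\Lambda=\sigma\epsilon^{-1/p}/4$. Then $r=\Lambda/(2\sqrt{3d\theta^2})\le\Lambda/2$, so Assumption 4 holds. Since $d\theta^2\le2\lambda$,
$$R\ge\frac{\sigma\epsilon^{1/2-1/p}}{8\sqrt{6\lambda\tau}}\ge\frac{\mathcal E}{8\sqrt{6\lambda}} .$$

For (d), take $\theta=\tau/\epsilon$ and $\Lambda=\frac\sigma2\sqrt{d/\epsilon}$. Then $r=\sigma/(4\sqrt{3\epsilon})$, so (11) bounds the covariance by $\sigma^2I$. Here $R=\sigma\sqrt\epsilon/(4\sqrt3\,\tau)$.

**Part (c).** The next deployment of a deterministic learner is a function of the past. In either case, then, the adversary knows the current model $x$. Let $\Lambda=\sigma\epsilon^{-1/p}/2$ and
$$\mathcal D_\pm(x)=(1-\epsilon)\delta_{\rho x}+\epsilon\,\delta_{\rho x\pm\Lambda},\qquad \mathcal Q_\pm(x)=\epsilon\,\delta_{\rho x}+(1-\epsilon)\delta_{\rho x\mp\Lambda}.$$
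Both environments satisfy Assumptions 1–4 and produce the same observations. Their stable points are $\pm\epsilon\Lambda/\tau$, which proves (c). ∎

**The trap of Section 5.** With the notation of part (c), take $\mathcal D(x)=\mathcal D_+((x-\epsilon\Lambda/2)_+)$ and the fixed corruption $\mathcal Q_+(0)$. For $x\le\epsilon\Lambda/2$, the observed gradients are symmetric about $x$. An estimator that returns the center of symmetry therefore makes $0$ an attracting fixed point of gradient descent with any step size in $(0,1]$. The stable point is $\epsilon\Lambda(1-\rho/2)/\tau\ge\sigma\epsilon^{1-1/p}/(4\tau)$.

*Proof of Corollary 6.* We have $\epsilon_*/2\le\epsilon\tau/(\epsilon+\tau)\le\epsilon_*$. For $p=2$, the bounds of Theorem 4 and Theorem 5(a) therefore agree up to an absolute constant. The upper bound allows every adversary of Section 3, and the lower bound uses a fixed corruption. ∎
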